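# Mentors with Memory: Data-Driven Curriculum Follows the Clean-Sample Gradient for Smooth Lipschitz Losses under Arbitrary Label Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be trained on corrupted labels under a mentor that predicts, from each sample's losses, whether its label is correct. What such a learned curriculum makes the student optimize has been unclear. We answer this for losses that are Lipschitz and smooth in the parameters, with no assumption on the corruption.

If the mentor is the best cross-entropy predictor given the loss history, mini-batch SGD follows the gradient of the loss on the correctly labeled samples. For square-summable step sizes, the fourth powers of the gradient errors have a finite expected sum over the whole run, with a bound independent of the dimension. We also give an explicit mentor. At a fixed batch size, it attains root-mean-square gradient error $O(\varepsilon+T^{-1/4})$, relative to the Lipschitz constant, over $T$ steps. It needs only $O(\varepsilon^{-8}\log(T/\varepsilon))$ verified samples, which it reuses throughout.

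Both memory and stochastic steps are needed. On a $d$-dimensional logistic problem with random labels, the history mentor succeeds in $O(d^2)$ steps, every memoryless mentor needs $e^{\Omega(d)}$ steps, and population gradient descent fails under every history mentor.

## 1. Introduction

Deep networks can fit random labels (Zhang et al., 2017), so wrong labels in a training set tend to be learned. Jiang et al. (2018) proposed MentorNet as a remedy. A small network is fitted on a few verified samples to predict whether a label is correct. Its predictions become the sample weights of the main network, the student. The mentor sees labels, losses and training progress, but never an input or a gradient.

The theory of Jiang et al. leaves open whether this removes the effect of the corruption. Their convergence theorem concerns the weighted objective, whatever the weights are. Their robust-objective interpretation covers a fixed decreasing function of the current loss, and they note that it does not extend to every learned mentor.

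There is reason for doubt. The weights shape the student, and the student produces the losses from which the weights are learned, so the two could agree on a wrong answer. Moreover, a loss is a single number, while the gradient to be corrected may have millions of coordinates.

We show that a mentor with memory corrects itself. Suppose its weights give a biased gradient. Then the samples about which it is uncertain have gradients with a component along the bias. The mini-batch step therefore fluctuates in that direction, and the next change of loss carries information about which labels are correct. Correctness is one bit per sample, so this can happen only a limited number of times.

For Lipschitz, smooth losses and arbitrary corruption, we make three contributions.

- We bound the total gradient bias of a history mentor in terms of its excess cross-entropy (Theorem 1). This identifies the loss on correctly labeled samples as the underlying objective of the optimal mentor (Proposition 1). For small steps and a fixed batch size, we determine how fast its bias decays, up to a logarithm (Theorem 2).
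- We give an explicit mentor that changes a bounded number of times. The size of its verified set is independent of the dimension and logarithmic in the length of training (Theorem 3).
- We prove an exponential separation between mentors with and without memory, and show that memory can be useless without stochastic steps (Theorem 4).

## 2. Preliminary on Data-Driven Curriculum

Let $z=(x,y)$ be an input with its observed label. Let $c\in\{0,1\}$ indicate that the label is correct. The joint law $P$ of $(z,c)$ is **arbitrary**. The corruption may depend on the input and may affect most samples. The law may be a population, or the uniform distribution on a finite training set whose labels were changed by an adversary.

The student has parameters $w\in\mathbb R^d$, a fixed initial point $w_0$, and an integrable loss $\ell(w;z)\ge0$. We assume:

- **(A1)** Each $\ell(\cdot;z)$ is $G$-Lipschitz. At each $w$ it is differentiable for almost every $z$.
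- **(A2)** $\mathbb E_P\|\nabla\ell(w;z)-\nabla\ell(w';z)\|\le\beta\|w-w'\|$ for all $w,w'$.

Nothing else is assumed about the architecture or the number of classes. An oracle that discarded exactly the wrong labels would train on the *clean-sample objective*

$$L(w)=\mathbb E_P[c\,\ell(w;z)].$$

Its gradient is $\beta$-Lipschitz. Under uniform label noise, $L$ is a constant multiple of the risk with true labels. More generally, suppose each label survives with probability at least $\kappa$, given the input and the true label. Then that risk is at most $L/\kappa$.

**The student.** At step $t$ the mentor supplies a function $v_t(z)\in[0,1]$. The student draws $z_{t,1},\dots,z_{t,B}$ independently from $P$. With deterministic step sizes $\alpha_t>0$, it computes

$$g_t=\frac1B\sum_{i=1}^B s_{t,i}\nabla\ell(w_t;z_{t,i}),\qquad w_{t+1}=w_t-\alpha_tg_t. \tag{1}$$

With *soft weights*, $s_{t,i}=v_t(z_{t,i})$, as in the SPADE algorithm of Jiang et al. With *sampled weights*, the $s_{t,i}$ are independent Bernoulli variables with these means. This corresponds to keeping MentorNet's probabilistic sampling layer switched on.

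We write $\mathcal G_t$ for all randomness before step $t$. The symbol $\mathbb E_P$ averages over a fresh $(z,c)$ with the trajectory held fixed, and $\mathbb E$ averages over training. The *bias* of the curriculum is

$$b_t=\nabla L(w_t)-\mathbb E[g_t\mid\mathcal G_t]=\mathbb E_P\big[(c-v_t)\nabla\ell(w_t;z)\big]. \tag{2}$$

## 3. Learning Curriculum from Loss Histories

### 3.1 The Curriculum and Its Bias

The *history* of a sample is

$$H_t(z)=\big(y,\ \ell(w_0;z),\dots,\ell(w_t;z)\big).$$

A *history mentor* chooses $v_t$, on the basis of $\mathcal G_t$, as a function of $H_t(z)$. Following Jiang et al., we score it by its cross-entropy against $c$. The minimizer is the *Bayes mentor*

$$v_t^*=\mathbb E_P[c\mid H_t].$$

The excess cross-entropy of any other history mentor is

$$\delta_t=\mathbb E_P\,\mathrm{KL}\big(\mathrm{Ber}(v_t^*)\,\|\,\mathrm{Ber}(v_t)\big).$$

This score makes no reference to the student's gradient, yet it controls the bias.

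**Theorem 1.** *Assume (A1) and (A2), and consider either of the following:*

*(a) any history mentor, with sampled weights;*

*(b) the Bayes mentor with soft weights, when each $\nabla\ell(\cdot;z)$ is $\beta$-Lipschitz.*

*Then for every $T\le\infty$,*

$$\sum_{t<T}\mathbb E\|b_t\|^4\le16BG^4\Big(1+\beta^2\sum_{t<T}\alpha_t^2\Big)+32G^4\sum_{t<T}\mathbb E\,\delta_t^2. \tag{3}$$

The theorem does not require the mentor to identify the wrong labels. Its cross-entropy may stay close to $\log 2$. The conclusion is that its remaining mistakes nearly cancel in the gradient.

**Remark 1.** Case (a) allows a $\mathcal G_t$-measurable vector $r_t$, such as momentum or weight decay, to be added to $g_t$ in the update. One enlarges $G$ so that it also bounds $\|g_t+r_t\|$. The proof is unchanged, because it uses only the norm and the conditional variance of the step.

We can also bound the bias at each individual time.

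**Theorem 2.** *Assume (A1) and (A2), and use the Bayes mentor with sampled weights and a constant step size $\alpha$. For all $1\le k\le t$,*

$$\mathbb E\|b_t\|^2\le G^2\Big(\frac{4B\log(2k+2)}{k}+5\sqrt B\,\alpha\beta k\Big). \tag{4}$$

*Conversely, for each $t\ge1$ and $B$ there is a logistic regression problem with $G=1$ on which every history mentor has $\|b_t\|^2\ge1/(128Bt)$.*

For fixed $B$ and $\alpha\beta\le t^{-2}$, the worst-case squared bias is therefore of order $G^2/t$, up to a logarithm. In this regime, a history mentor designed specifically to reduce the bias can improve on the cross-entropy mentor by at most that logarithm.

### 3.2 Discussions

Standard arguments for biased SGD turn (3) into statements about the student.

**Proposition 1.** *Assume (A1), (A2) and $\sum_{t<T}\mathbb E\|b_t\|^4\le A<\infty$.*

*(i) If $T=\infty$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $\nabla L(w_t)\to0$ almost surely and in mean square.*

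*(ii) If $\alpha_t=1/(\beta\sqrt T)$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla L(w_t)\|^2\le\frac{2\beta L(w_0)+G^2+\sqrt A}{\sqrt T}.$$

*(iii) If $\alpha_t=\alpha$ and $\bar w$ is the gradient flow of $L$ from $w_0$, then*

$$\mathbb E\max_{t\le T}\|w_t-\bar w(\alpha t)\|\le e^{\alpha\beta T}\Big(\alpha T^{3/4}A^{1/4}+2\alpha G\sqrt T+\tfrac12\alpha^2\beta GT\Big).$$

*(iv) If $\alpha_t=\alpha$ and $L$ is convex, then for every $u$,*

$$\min_{t<T}\mathbb EL(w_t)\le L(u)+\frac{\|w_0-u\|^2}{\alpha T}+\alpha G^2+3\alpha\sqrt{TA}.$$

Consider the Bayes mentor in either case of Theorem 1.

Part (i) uses the same step-size conditions as the convergence theorem of Jiang et al. These conditions make (3) finite, and the conclusion now concerns $L$ itself.

In part (ii) we may take $A=32BG^4$. The rate $T^{-1/2}$ is that of the usual guarantee for SGD on clean data (Ghadimi and Lan, 2013).

In part (iii), for a fixed training time $\alpha T$, the distance is $O(\alpha^{1/4})$. As the step size decreases, the student follows the same path as a student from whom all wrong labels were withheld. This holds for nonconvex losses.

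## 4. The Algorithm

The Bayes mentor is an idealization. A real mentor must be fitted on a small verified set $V$, and reusing $V$ at every step risks overfitting it. We show that one recurrent score per sample is enough, provided its updates are rounded.

The mentor reads the normalized loss change

$$\phi_t(z)=\frac{\ell(w_t;z)-\ell(w_{t+1};z)}{\alpha_tG^2}\in[-1,1]. \tag{5}$$

It keeps a score function $a(z)$. For a resolution $\tau\in(0,\frac12]$, put

$$p(z)=\frac1{1+e^{-a(z)}},\qquad v(z)=\max\{p(z),\tau\}.$$

The routine Fit below takes one rounded gradient step on the cross-entropy over $V$, along a feature $f$ with $|f|\le1$.

> **Algorithm 1.**
>
> **Fit**$(f)$: Compute $\hat\rho=\frac1{|V|}\sum_{(z,c)\in V}(c-p(z))f(z)$. Round $\hat\rho/\tau$ toward zero to an integer $j$. Set $a\leftarrow a+4\tau jf$ and return $j$.
>
> Start with $a\equiv0$. For $t=0,\dots,T-1$:
> 1. Call Fit$(\tau/v)$, with the current $v$, until it returns $0$.
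> 2. Set $v_t=v$ and take the step (1) with sampled weights.
> 3. Call Fit$(\phi_t)$.

Step 3 learns from the latest loss change. Step 1 keeps the mentor from giving very small weights to many correct samples, which would stop the student from exploring their gradients.

**Theorem 3.** *Assume (A1) and (A2). Let $V$ consist of*

$$m\ge2\tau^{-4}\log(5T+\tau^{-2})$$

*independent draws of $(z,c)$ from $P$, independent of the mini-batches and the sampling coins. Then Algorithm 1 changes its score function at most $1/(2\tau^2)$ times, and*

$$\sum_{t<T}\mathbb E\|b_t\|^4\le BG^4\Big(6+3\beta^2\sum_{t<T}\alpha_t^2+113\,T\tau^2\Big). \tag{6}$$

*In particular, let $0<\varepsilon\le\frac12$, $\tau=\varepsilon^2/\sqrt B$ and $\alpha_t=1/(\beta\sqrt T)$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla L(w_t)\|^2\le\frac{2\beta L(w_0)+4\sqrt B\,G^2}{\sqrt T}+11\varepsilon^2G^2. \tag{7}$$

The mentor is checked on $V$ at every step, but it rarely changes. The weight of a sample depends on its losses at no more than $\tau^{-2}$ stored checkpoints, however long training lasts.

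**Remark 2.** Training directly on $V$ does not permit such long reuse. For every $m$ there is a problem, with $G$ and $\beta$ absolute constants, on which gradient flow on $V$ has $\|\nabla L\|>0.1$ at all times after $7m+18$. For that method, $m$ must grow linearly with the training time. We do not claim a saving over every other way of using $V$, and the exponent $8$ of $1/\varepsilon$ is not optimized.

## 5. Comparisons on Random Labels

We now remove each ingredient in turn. Let $d\ge3$, let $x$ be uniform on the unit sphere, and let the true label be $y^*=\operatorname{sign}(x_1)$. The observed label $y$ is an independent uniform sign. The student has the logistic loss $\log(1+e^{-y\langle w,x\rangle})$ and starts at $w_0=e_2$. Write

$$\operatorname{err}(w)=P\big(y^*\langle w,x\rangle\le0\big).$$

Call a mentor *memoryless* if its weights depend on the new mini-batch only through the labels and the current losses. They may depend arbitrarily on $P$, on $\mathcal G_t$ and on independent coins. This includes self-paced learning with any schedule, rules based on loss percentiles, and a MentorNet whose LSTM reads only one step.

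**Theorem 4.** *On this problem the following hold.*

*(a) For every memoryless mentor, batch size and sequence of step sizes,*

$$\mathbb E\operatorname{err}(w_t)\ge\frac12-\sqrt{\frac{\log(1+et)}{d-1}}.$$

*(b) If $g_t$ is replaced by the population gradient $\mathbb E_P[v_t\nabla\ell(w_t;z)]$, then every history mentor has $\operatorname{err}(w_t)\ge\frac12$ for all $t$.*

*(c) Let $0<\varepsilon<1$. With the Bayes mentor, either kind of weights and a suitable constant step size, $\mathbb E\operatorname{err}(w_t)\le C\sqrt B\,\varepsilon$ for some $t<\lceil d^2/\varepsilon^8\rceil$. Here $C$ is an absolute constant.*

Jiang et al. included a recurrent layer to capture prediction variance, and used mini-batches for scalability. Theorem 4 shows that a guarantee for arbitrary corruption needs both.

## 6. Related Work

Curriculum learning is due to Bengio et al. (2009), and self-paced learning to Kumar et al. (2010). Meng et al. (2015) related fixed self-paced weights to robust objectives. The model studied here, including cross-entropy training of the mentor on correctness bits, comes from Jiang et al. (2018).

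Guarantees for corrupted labels usually restrict the corruption. Loss correction (Natarajan et al., 2013) and the small-loss analysis of Gui et al. (2021) assume class-conditional noise. Haddock et al. (2026) study when loss quantiles let SGD avoid corrupted updates.

The closest results concern learned weights. Ren et al. (2018) compare sample gradients with the gradient on a clean validation set, and prove convergence for the loss on that set. Shu et al. (2019) learn a function of the current loss, and analyze stationarity of their meta-objective and weighted training loss. To our knowledge, no earlier result ties a mentor that only predicts correctness from losses to the clean-sample objective under arbitrary corruption.

Training histories are known empirically to expose wrong labels (Pleiss et al., 2020; Jia et al., 2023). Pruthi et al. (2020) use the first-order relation between loss changes and gradient inner products, which is our equation (8).

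Our proofs borrow several ideas.

- Charging squared error to information gained follows the analysis of Thompson sampling by Russo and Van Roy (2016).
- Fit is a multiaccuracy update (Hébert-Johnson et al., 2018; Kim et al., 2019).
- Making data reusable through rare, rounded updates follows Hardt and Rothblum (2010), Blum and Hardt (2015), and Dwork et al. (2015).
- Appendix B uses the matrix method of Tropp (2012), with the dimension-free trace argument of Hsu et al. (2012).

## 7. Conclusions

For smooth Lipschitz losses, the optimal data-driven curriculum on loss histories has an underlying objective, namely the loss on the correctly labeled samples. No noise model is needed, because the student's stochastic steps expose the mentor's mistakes. An explicit mentor achieves this approximately, with a verified set that grows logarithmically in the number of steps.

The results have limits. The bounds depend on $G$, $\beta$ and $B$, which can be large. They do not cover the main experimental configuration of Jiang et al., where the LSTM reads one step and the mentor is refitted twice. By Theorem 4(a), that configuration admits no comparable guarantee. Transfer of a mentor between datasets remains open.

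---

# Supplementary Materials

Write $\gamma_t(z)=\nabla\ell(w_t;z)$. The vectors $\gamma_t$, $g_t$ and $b_t$ all have norm at most $G$.

By (A1) and Fubini's theorem, for almost every $z$,

$$\phi_t(z)=G^{-2}\int_0^1\langle\nabla\ell(w_t-u\alpha_tg_t;z),g_t\rangle\,du.$$

Hence (A2) gives

$$\phi_t=G^{-2}\langle\gamma_t,g_t\rangle+\eta_t,\qquad \mathbb E_P|\eta_t|\le\tfrac12\alpha_t\beta. \tag{8}$$

If each loss has a $\beta$-Lipschitz gradient, then $|\eta_t|\le\alpha_t\beta/2$ pointwise. In all cases, for every function $\xi(z,c)$ with $|\xi|\le1$,

$$\big|\langle\mathbb E_P[\xi\gamma_t],g_t\rangle\big|\le G^2\big(|\mathbb E_P[\xi\phi_t]|+\tfrac12\alpha_t\beta\big). \tag{9}$$

We use two lower bounds on the second moment $\Sigma_t=\mathbb E[g_tg_t^\top\mid\mathcal G_t]$. The second moment of a mean of $B$ i.i.d. variables is at least $1/B$ times that of one of them. Therefore

$$B\Sigma_t\succeq\mathbb E_P[v_t^2\gamma_t\gamma_t^\top]\ \text{ (soft)},\qquad B\Sigma_t\succeq\mathbb E_P[v_t\gamma_t\gamma_t^\top]\ \text{ (sampled)}. \tag{10}$$

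For sampled weights, the variance of the coins alone gives

$$B\Sigma_t\succeq B\operatorname{Cov}(g_t\mid\mathcal G_t)\succeq\mathbb E_P[v_t(1-v_t)\gamma_t\gamma_t^\top]. \tag{11}$$

## A. Proof of Theorem 1

Let $\xi_t=c-v_t^*$ and $b_t^*=\mathbb E_P[\xi_t\gamma_t]$. The vector $b_t^*$ is $\mathcal G_t$-measurable. It suffices to treat finite $T$.

### Case (a)

**The steps have bounded total correlation with the bias.** Fix the trajectory. The histories are nested, so $(v_t^*)$ is a $[0,1]$-valued martingale under $P$. Thus

$$\sum_t\mathbb E_P(v_{t+1}^*-v_t^*)^2\le\tfrac14.$$

Since $\phi_t$ is a function of $H_{t+1}$, we have

$$\mathbb E_P[\xi_t\phi_t]=\mathbb E_P[(v_{t+1}^*-v_t^*)\phi_t].$$

As $|\phi_t|\le1$, the squares of these numbers sum to at most $\frac14$. By (9), on every trajectory,

$$\sum_{t<T}\langle b_t^*,g_t\rangle^2\le\frac{G^4}{2}\Big(1+\beta^2\sum_{t<T}\alpha_t^2\Big).$$

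Put $Q_t=\mathbb E_P[v_t(1-v_t)\langle b_t^*,\gamma_t\rangle^2]$. Taking expectations and using (11),

$$\sum_{t<T}\mathbb EQ_t\le\frac{BG^4}{2}\Big(1+\beta^2\sum_{t<T}\alpha_t^2\Big). \tag{12}$$

**A large bias forces a large $Q_t$.** We omit the index $t$. Write $v=\sin^2\theta$ and $v^*=\sin^2\theta^*$, with angles in $[0,\pi/2]$. Jensen's inequality gives

$$\mathrm{KL}\big(\mathrm{Ber}(v^*)\|\mathrm{Ber}(v)\big)\ge-\log\cos^2(\theta-\theta^*)\ge\sin^2(\theta-\theta^*).$$

Also,

$$v-v^*=\sin(\theta+\theta^*)\sin(\theta-\theta^*),$$

$$\sqrt{v(1-v)}-\sqrt{v^*(1-v^*)}=\cos(\theta+\theta^*)\sin(\theta-\theta^*).$$

Both differences therefore have $L^2(P)$ norm at most $\sqrt\delta$. In particular, $\|b-b^*\|\le G\sqrt\delta$.

Let $h=\langle b^*,\gamma\rangle$, so that $|h|\le G\|b^*\|$. We have $\mathbb E_P[\xi^2\mid H]=v^*(1-v^*)$, and $\xi=0$ almost surely where this quantity vanishes. On the remaining set, apply Cauchy–Schwarz to $\xi/\sqrt{v^*(1-v^*)}$ and $h\sqrt{v^*(1-v^*)}$. This gives

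$$\|b^*\|^2=\mathbb E_P[\xi h]\le\big(\mathbb E_P[v^*(1-v^*)h^2]\big)^{1/2}\le\sqrt Q+G\|b^*\|\sqrt\delta.$$

It follows that $\|b^*\|^2\le2\sqrt Q+G^2\delta$, and hence $\|b\|^2\le4\sqrt Q+4G^2\delta$. Thus

$$\|b\|^4\le32Q+32G^4\delta^2.$$

Combining this with (12) proves (3).

### Case (b)

Soft weights explore less, since (10) contains $v^2$ in place of $v$. We compensate by using entropy and a symmetrization.

Now $v=v^*$. Omit the index $t$ and let $\mu=\mathbb E_P[\xi\gamma\mid H]$, so that $b=\mathbb E_P\mu$. Where $v=0$ we have $\xi=0$ and $\mu=0$, and quotients by $v$ are read as zero. Define

$$J=\mathbb E_P\big[\langle\mu,g\rangle^2/v\big].$$

**Lower bound on $J$.** Let primes denote an independent copy of $(z,c)$, and put

$$\omega=\mathbf 1\{v<v'\}+\tfrac12\mathbf 1\{v=v'\}.$$

This is a function of the two histories, and its mean is $\frac12$. By symmetry and conditioning,

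$$\|b\|^2=2\,\mathbb E_{P\otimes P}[\omega\langle\mu,\mu'\rangle]=2\,\mathbb E_{P\otimes P}[\omega\,\xi'\langle\mu,\gamma'\rangle].$$

Only pairs with $0<v\le v'$ contribute. Applying Cauchy–Schwarz on this set,

$$\|b\|^4\le4\,\mathbb E_{P\otimes P}\Big[\mathbf 1\{0<v\le v'\}\frac{\omega^2\xi'^2v}{v'^2}\Big]\;\mathbb E_{P\otimes P}\Big[\frac{v'^2\langle\mu,\gamma'\rangle^2}{v}\Big].$$

Since $\mathbb E_P[\xi'^2\mid H']\le v'$, the first expectation is at most $\frac12$. By (10), the second is at most $B\,\mathbb E[J\mid\mathcal G_t]$. Hence

$$\mathbb E\|b\|^4\le2B\,\mathbb EJ. \tag{13}$$

**Upper bound on $J$.** Fix the trajectory, and let $I_t=I_P(c;\phi_t\mid H_t)$ be the conditional mutual information. The pair $(H_t,\phi_t)$ is equivalent to $H_{t+1}$, so the chain rule gives $\sum_tI_t\le\log2$.

Let $D$ be the KL divergence of the law of $\phi$ given $(H,c=1)$ from its law given $H$. Then $I_t\ge\mathbb E_P[vD]$. Pinsker's inequality and $|\phi|\le1$ give

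$$\big|\mathbb E_P[\xi\phi\mid H]\big|=v\,\big|\mathbb E_P[\phi\mid H,c=1]-\mathbb E_P[\phi\mid H]\big|\le v\sqrt{2D}.$$

Also $|\mathbb E_P[\xi\eta\mid H]|\le\alpha_t\beta v$, because $|\eta|\le\alpha_t\beta/2$ and $\mathbb E_P[|\xi|\mid H]\le2v$. By (8),

$$|\langle\mu,g\rangle|\le G^2v\big(\sqrt{2D}+\alpha_t\beta\big),\qquad\text{so}\qquad J\le2G^4(2I_t+\alpha_t^2\beta^2).$$

Summing (13) gives the bound $4BG^4(2\log2+\beta^2\sum_{t<T}\alpha_t^2)$, which implies (3). ∎

## B. Proof of Theorem 2

**A matrix bound.** Let $s$ range over $t-k,\dots,t-1$, and put

$$Y=G^{-2}\sum_s\big(\tfrac12\Sigma_s-g_sg_s^\top\big),\qquad\Lambda=\max\{\lambda_{\max}(Y),0\}.$$

We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $M$ and a bounded random symmetric matrix $Z$,

$$\mathbb E\operatorname{tr}e^{M+Z}\le\operatorname{tr}\exp\big(M+\log\mathbb Ee^Z\big).$$

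The matrix $X_s=g_sg_s^\top/G^2$ lies between $0$ and $I$, so $e^{-X_s}\preceq I-X_s/2$. Operator monotonicity of the logarithm yields

$$\log\mathbb E[e^{-X_s}\mid\mathcal G_s]\preceq-\Sigma_s/(2G^2).$$

Applying the cited inequality one step at a time gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$. Since $\operatorname{tr}Y\ge-k$,

$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le k.$$

The function $e^y-1-y$ is nonnegative, vanishes at $0$, and is at least $e^y/2-1$. Hence $\mathbb Ee^\Lambda\le2k+2$, and

$$\mathbb E\Lambda\le\log(2k+2). \tag{14}$$

**The upper bound.** Put $\kappa=\alpha\beta k$. If $\kappa>1$, then (4) follows from $\|b_t\|\le G$. So let $\kappa\le1$, and fix a trajectory with $b=b_t\ne0$. Let $u=b/\|b\|$, $\xi=c-v_t$ and $b^{(s)}=\mathbb E_P[\xi\gamma_s]$. By (A2),

$$\|b-b^{(s)}\|\le\kappa G.$$

Conditioning on a longer history reduces variance, so $\mathbb E_P[\xi^2\mid H_s]\le v_s(1-v_s)$. Cauchy–Schwarz and (11) give $\langle u,b^{(s)}\rangle^2\le Bu^\top\Sigma_su$. Therefore

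$$\|b\|^2\le2Bu^\top\Sigma_su+2\kappa^2G^2. \tag{15}$$

On the other hand, $\phi_s$ is a function of $H_t$, so $\mathbb E_P[\xi\phi_s]=0$. By (9), $|\langle b,g_s\rangle|\le\frac32\kappa G^2$. The definition of $\Lambda$ now gives

$$\sum_su^\top\Sigma_su\le2G^2\Lambda+2\sum_s\langle u,g_s\rangle^2\le2G^2\Lambda+\frac{9k\kappa^2G^4}{2\|b\|^2}.$$

Averaging (15) over $s$, we obtain

$$\|b\|^2\le\frac{4BG^2\Lambda}{k}+2\kappa^2G^2+\frac{9B\kappa^2G^4}{\|b\|^2}.$$

For $x>0$ and $q_1,q_2\ge0$, the inequality $x\le q_1+q_2/x$ implies $x\le q_1+\sqrt{q_2}$. Thus

$$\|b\|^2\le4BG^2\Lambda/k+5\sqrt B\,\kappa G^2.$$

Taking expectations and using (14) proves (4).

**The lower bound.** Let $N=4Bt$, and let $x$ be uniform on $e_1,\dots,e_N$. All observed labels are $+1$, and exactly half are correct. Use the logistic loss and $w_0=0$.

At most $N/4$ inputs are drawn before step $t$. The others have identical histories, so they share one weight $v$. They include at least $N/4$ correct and $N/4$ incorrect samples. For each such input $e_i$, the $i$th coordinate of $b_t$ is $-(c_i-v)/(2N)$. Hence

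$$\|b_t\|^2\ge\frac N4\cdot\frac{v^2+(1-v)^2}{4N^2}\ge\frac1{32N}=\frac1{128Bt}.\qquad∎$$

## C. Proof of Proposition 1

**(i) and (ii).** Smoothness of $L$ and (2) give

$$\mathbb E[L(w_{t+1})\mid\mathcal G_t]\le L(w_t)-\frac{\alpha_t}2\|\nabla L(w_t)\|^2+\frac{\alpha_t}2\|b_t\|^2+\frac{\beta\alpha_t^2G^2}2.$$

Sum over $t$, and use $L\ge0$ and Cauchy–Schwarz:

$$\sum_{t<T}\alpha_t\mathbb E\|\nabla L(w_t)\|^2\le2L(w_0)+\Big(A\sum_{t<T}\alpha_t^2\Big)^{1/2}+\beta G^2\sum_{t<T}\alpha_t^2.$$

This proves (ii).

In case (i), it shows that $\sum\alpha_t\|\nabla L(w_t)\|^2<\infty$ almost surely. Hence $\liminf\|\nabla L(w_t)\|=0$. The norm changes by at most $\beta G\alpha_t$ at step $t$. Each passage from above $2\epsilon$ to below $\epsilon$ therefore contributes at least $\epsilon^3/(\beta G)$ to the sum. There are only finitely many such passages, so the norm tends to zero. Bounded convergence gives the mean-square statement.

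**(iii).** Let $n_t=g_t-\mathbb E[g_t\mid\mathcal G_t]$ and $\Delta_t=\|w_t-\bar w(\alpha t)\|$. One Euler step of the flow has error at most $\alpha^2\beta G/2$. Thus

$$\Delta_t\le\alpha\beta\sum_{s<t}\Delta_s+\alpha\sum_{s<T}\|b_s\|+\alpha\max_{r\le T}\Big\|\sum_{s<r}n_s\Big\|+\tfrac12\alpha^2\beta GT.$$

Hölder's inequality gives $\sum_{s<T}\mathbb E\|b_s\|\le T^{3/4}A^{1/4}$. Doob's inequality bounds the expected maximum by $2G\sqrt T$. The discrete Grönwall inequality completes the proof.

**(iv).** Let $\epsilon_t=\mathbb EL(w_t)-L(u)$. We may assume $\epsilon_t\ge0$ for all $t<T$. With $D_t^2=\mathbb E\|w_t-u\|^2$, convexity gives

$$D_{t+1}^2\le D_t^2-2\alpha\epsilon_t+2\alpha D_t(\mathbb E\|b_t\|^2)^{1/2}+\alpha^2G^2.$$

Put $D=\max_{t\le T}D_t$, $q=D_0^2+\alpha^2G^2T$ and $r=\alpha T^{3/4}A^{1/4}$. Summing shows that $D^2\le q+2Dr$, so $D\le\sqrt q+2r$. Summing again,

$$2\alpha\sum_{t<T}\epsilon_t\le q+2Dr\le2q+5r^2.$$

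Dividing by $2\alpha T$ proves (iv). ∎

## D. Proof of Theorem 3

**The mentor rarely changes.** The cross-entropy on $V$ is the average of $\log(1+e^{a(z)})-c\,a(z)$. It is nonnegative and starts at $\log2$. Along $f$, its first derivative is $-\hat\rho$ and its second derivative is at most $\frac14$.

Since $j\hat\rho\ge\tau j^2$, a call returning $j$ lowers it by at least

$$4\tau j\hat\rho-2\tau^2j^2\ge2\tau^2j^2.$$

Therefore

$$\sum_{\text{calls}}j^2\le K:=\lfloor1/(2\tau^2)\rfloor. \tag{16}$$

There are at most $K$ changes, and at most $N=2T+K$ calls.

**All estimates are accurate.** Realize the coins as $s_{t,i}=\mathbf 1\{U_{t,i}\le v_t(z_{t,i})\}$, with independent uniform variables $U_{t,i}$. Condition on all mini-batches and all $U_{t,i}$. The run then depends on $V$ only through the integers returned by Fit.

Padded with zeros, these integers form a vector in $\mathbb Z^N$ of $\ell_1$ norm at most $K$. Every such vector is a sum of $K$ elements of $\{0,\pm e_1,\dots,\pm e_N\}$, so there are at most $(2N+1)^K$ of them.

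Consequently, every function $(c-p)f$ averaged by Fit belongs to a family of at most $N(2N+1)^K$ functions that is independent of $V$. These functions take values in $[-1,1]$. Let $\mathcal E$ be the event that every $\hat\rho$ in the run is within $\tau$ of the corresponding $\mathbb E_P[(c-p)f]$. Hoeffding's inequality gives

$$\Pr(\mathcal E^c)\le2N(2N+1)^Ke^{-m\tau^2/2}.$$

We have $K+2\le\tau^{-2}$ and $\tau^{-2}\le2N+1\le5T+\tau^{-2}$. The assumption on $m$ thus gives $m\tau^2/2\ge(K+2)\log(2N+1)$. Hence

$$\Pr(\mathcal E^c)\le\frac1{2N+1}\le\tau^2.$$

**The steps explore the bias.** The last call in Step 1 has $|\hat\rho|<\tau$. On $\mathcal E$, it follows that $\mathbb E_P[(c-p)\tau/v_t]\le2\tau$. Since $p\le v_t$,

$$\mathbb E_P[c/v_t]\le3. \tag{17}$$

Include $V$ in $\mathcal G_t$, so that (17) is a $\mathcal G_t$-measurable event. When it holds, $\mathbb E_P[(c-v_t)^2/v_t]\le4$. Cauchy–Schwarz and (10) then give

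$$\|b_t\|^4=\big(\mathbb E_P[(c-v_t)\langle b_t,\gamma_t\rangle]\big)^2\le4\,\mathbb E_P[v_t\langle b_t,\gamma_t\rangle^2]\le4B\,\mathbb E[\langle b_t,g_t\rangle^2\mid\mathcal G_t].$$

Since (17) fails with probability at most $\tau^2$,

$$\mathbb E\|b_t\|^4\le4B\,\mathbb E\langle b_t,g_t\rangle^2+G^4\tau^2. \tag{18}$$

**Conclusion.** Let $j_t$ be the integer returned in Step 3. That call has $|\hat\rho|\le\tau|j_t|+\tau$, and the $p$ it uses satisfies $|v_t-p|\le\tau$. On $\mathcal E$, therefore,

$$|\mathbb E_P[(c-v_t)\phi_t]|\le\tau|j_t|+3\tau.$$

By (9) and (16), on $\mathcal E$,

$$\sum_{t<T}\langle b_t,g_t\rangle^2\le3G^4\Big(\frac12+9T\tau^2+\frac{\beta^2}4\sum_{t<T}\alpha_t^2\Big).$$

Outside $\mathcal E$ the sum is at most $TG^4$. Substituting into (18) proves (6).

For $\alpha_t=1/(\beta\sqrt T)$, the square root of the right side of (6) is at most $\sqrt BG^2(3+11\tau\sqrt T)$. Proposition 1(ii) now gives (7). ∎

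## E. Derivation of Remark 2

Let $z=i$ be uniform on $\{1,\dots,10m\}$, with all samples correct. Let $w=(u,q_1,\dots,q_{10m})$ start at zero. With $\psi(r)=\sqrt{1+r^2}$, put

$$\ell(w;i)=\psi(q_i-4)+\tfrac14\psi(u-\tanh q_i).$$

Run gradient flow on the average loss over $V$. Each unverified coordinate $q_i$ stays at zero. Each verified coordinate grows at rate at least $(2^{-1/2}-\frac14)/m$ while it is at most $3$. So all verified coordinates are at least $3$ after time $7m$.

The coordinate $u$ stays in $[0,1]$. After time $7m$, it grows at rate at least $\psi'(0.19)/4>0.046$ whenever $u\le0.8$. Thus $u\ge0.8$ after time $7m+18$. From then on,

$$\partial_uL\ge\tfrac14\big(0.9\,\psi'(0.8)-0.1\cdot0.2\big)>0.1.\qquad∎$$

## F. Proof of Theorem 4

The vector $yx$ is uniform on the sphere and independent of $y$. The loss depends on the sample only through $\langle w,yx\rangle$, and its gradient is a multiple of $yx$.

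**(a).** Let $\hat w_t=w_t/\|w_t\|$. Condition on $\mathcal G_t$, on the coins, and on the labels and losses of the mini-batch. This fixes the weights and the components of the vectors $yx$ along $\hat w_t$. The joint law of their other components remains invariant under orthogonal maps fixing $\hat w_t$.

Either all weights vanish, or the step almost surely has a nonzero orthogonal component. So $w_{t+1}\ne0$, and

$$\hat w_{t+1}=\hat w_t\cos\theta+\zeta\sin\theta.$$

Here, given $\mathcal G_t$ and $\theta$, the vector $\zeta$ is uniform on the unit sphere of $\hat w_t^\perp$.

Put $X_t=\sqrt{d-1}\,\langle\hat w_t,e_1\rangle$ and $\Xi=\sqrt{d-1}\,\langle\zeta,e_1\rangle$. The variable $\Xi$ is symmetric, and its even moments are at most those of a standard Gaussian. Hence $\mathbb Ee^{\lambda\Xi}\le e^{\lambda^2/2}$.

Write $r=\sin^2\theta$, and use the identity $e^{x^2/4}=\mathbb Ee^{Zx/\sqrt2}$ for a standard Gaussian $Z$. We obtain

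$$\mathbb E[e^{X_{t+1}^2/4}\mid\mathcal G_t,\theta]\le\frac1{\sqrt{1-r/2}}\exp\Big(\frac{(1-r)X_t^2}{4(1-r/2)}\Big)\le\exp\Big(\frac{X_t^2}4+\frac{r(4-X_t^2)}8\Big).$$

The second inequality uses $(1-r/2)^{-1/2}\le e^{r/2}$ and $1-r\le(1-r/2)^2$.

The right side is at most $e^{X_t^2/4}$ when $X_t^2\ge4$, and at most $e$ otherwise. Since $X_0=0$, it follows that $\mathbb Ee^{X_t^2/4}\le1+et$. By Jensen's inequality,

$$\mathbb E|\langle\hat w_t,e_1\rangle|\le2\sqrt{\frac{\log(1+et)}{d-1}}.$$

Finally,

$$\operatorname{err}(w_t)=\frac1\pi\arccos\langle\hat w_t,e_1\rangle\ge\frac12-\frac12|\langle\hat w_t,e_1\rangle|.$$

**(b).** Suppose $w_0,\dots,w_t$ lie in $\mathbb Re_2$. Then the weight and the scalar factor of the gradient depend only on $(y,x_2)$. By symmetry, the population gradient lies in $\mathbb Re_2$. By induction every iterate does too, so its error is at least $\frac12$.

**(c).** Here $L$ is convex, $G=1$, and each loss has a $\frac14$-Lipschitz gradient. Moreover,

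$$L(w)=\tfrac12\mathbb E_P\log\big(1+e^{-y^*\langle w,x\rangle}\big)\ge\tfrac{\log2}2\operatorname{err}(w).$$

The density of $x_1$ is at most $\sqrt d$. For $R=\sqrt d/\varepsilon$, this gives

$$L(Re_1)\le\tfrac12\mathbb E_Pe^{-R|x_1|}\le\varepsilon.$$

Take $T=\lceil d^2/\varepsilon^8\rceil$ and $\alpha=RT^{-3/4}$. Then $RT^{-1/4}\le\varepsilon$ and $T\alpha^2\le1$, so Theorem 1 applies with $A=32B$. Proposition 1(iv), with $u=Re_1$, gives

$$\min_{t<T}\mathbb EL(w_t)\le\varepsilon+2\varepsilon+\varepsilon+3\sqrt{32B}\,\varepsilon.$$

Multiplying by $2/\log2$ proves the claim. ∎
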